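# Matrix Power Means for Semi-Supervised Learning with Many Sparse Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the power mean Laplacian classifier of Mercado, Tudisco and Hein on graphs with many sparse layers. Their main theorem characterizes zero test error on the expected graph of a Multilayer Stochastic Block Model. We show that on sparse random layers their condition is neither necessary nor sufficient. We replace it by a condition, defined on a Galton–Watson tree, that applies to any number of layers of any density. For layers of bounded mean degree we determine how many layers are needed for zero test error, including the leading constant, and we find the exponent of the number of errors below this threshold. Moreover, we prove that the robustness predicted in expectation for $p\to-\infty$ fails at every large fixed degree.

## 1 Introduction

Graph-based semi-supervised learning extends known labels to the remaining nodes by penalizing functions that vary across edges [3]. When several graphs on the same nodes are available, their Laplacians have to be merged into one penalty. Mercado, Tudisco and Hein [1] proposed the power mean Laplacian of [2] for this purpose, and related aggregation schemes were developed in [4, 5]. The main result of [1] is a necessary and sufficient condition for zero test error when each layer of a block model is replaced by its expectation.

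The closest guarantees for random graphs need every layer to resemble its expectation. The concentration bounds for power mean Laplacians in [6] are obtained layer by layer and require at least logarithmic degrees. For one layer, the test error vanishes if the degree diverges and a constant fraction of the nodes is labeled [7]. Many sparse layers are known to be jointly informative [8, 9, 10], but those results concern other estimators, such as spectral methods on sums of adjacency matrices or of their squares.

In this paper we analyze the classifier of [1] without assuming that any single layer concentrates. Theorem 1 is a finite-sample bound whose zero-variance case is the main theorem of [1]. Theorem 2 identifies the quantity that decides between success and failure at every density. It reduces to the condition of [1] as the degrees diverge, but at finite degree the two can give opposite answers.

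Our main result, Theorem 3, concerns layers of bounded mean degree. It shows that zero test error sets in at $T=(\log n)/\mathcal I$ layers, where $\mathcal I$ solves a three-dimensional variational problem. The proof adapts the leave-one-out method [11], decoupling a node from the rest of the graph by one random transposition per layer. This is in the spirit of the local resampling of [12].

## 2 The Power Mean Laplacian

Consider $T$ layers on $n$ nodes, with symmetric nonnegative adjacency matrices $W_t$ and degree matrices $D_t$. Let $N_t=D_t^{-1/2}W_tD_t^{-1/2}$, with zero rows and columns at isolated nodes. For $p\in\mathbb R$ and a shift $\varepsilon>0$, the **power mean Laplacian** is
$$L_p=\Big(\frac1T\sum_{t=1}^T\big((1+\varepsilon)I-N_t\big)^p\Big)^{1/p},$$
where $p=0$ is understood as a limit. We write $m_p$ for the scalar power mean.

It is convenient to introduce
$$h(x)=h_p(x)=\int_0^x(1+\varepsilon-u)^{p-1}du,\qquad H_t=h(N_t),\qquad S=\frac1T\sum_{t=1}^TH_t .$$
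The function $h$ is increasing on $[-1,1]$. The spectrum of $S$ lies in $J=[h(-1),h(1)]$, and $L_p=(1+\varepsilon)I-h^{-1}(S)$.

## 3 Semi-Supervised Learning with Random Layers

There are $k\ge2$ classes $\mathcal C_1,\dots,\mathcal C_k$ of size $n/k$. In each class a fixed set, forming a fraction $\eta\in(0,1)$ of the class, is labeled. Let $Y^{(r)}$ be the indicator vector of the labeled nodes of $\mathcal C_r$. For $\lambda>0$, the classifier of [1] computes
$$f^{(r)}=(I+\lambda L_p)^{-1}Y^{(r)}=g(S)Y^{(r)},\qquad g(s)=\frac1{1+\lambda(1+\varepsilon-h^{-1}(s))}.$$
The function $g$ is holomorphic near $J$, and $g'>0$ on $J$. Put $\kappa=\max_Jg'/\min_Jg'$.

An unlabeled node $i\in\mathcal C_r$ is correctly classified if $f_i^{(r)}>f_i^{(r')}$ for all $r'\ne r$. The test error $\mathrm{err}$ is the fraction of unlabeled nodes that are not correctly classified.

Call a random layer *class-symmetric* if its law is invariant under every permutation of the nodes that maps classes onto classes. Its edges may be weighted and dependent. For distinct $i,j\in\mathcal C_1$ and $j'\in\mathcal C_2$, set
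$$\gamma_t=\frac nk\,\mathbb E\big[H_t(i,j)-H_t(i,j')\big],\qquad v_t=\big\|\mathbb E(H_t-\mathbb EH_t)^2\big\|.$$

**Theorem 1.** *Let the layers be independent and class-symmetric. If $\sum_t\gamma_t>0$, then*
$$\mathbb E\,\mathrm{err}\le\frac{6\kappa^2}{\eta(1-\eta)}\cdot\frac{\sum_tv_t}{(\sum_t\gamma_t)^2}.$$
*If $\sum_t\gamma_t<0$, the same bound holds for $1-\mathbb E\,\mathrm{err}$. If all $v_t$ vanish, the test error is zero if and only if $\sum_t\gamma_t>0$.*

In the next section we evaluate $\gamma_t$ and $v_t$ under the block model and strengthen the conclusion to zero test error.

## 4 Multilayer Stochastic Block Model

In the Multilayer Stochastic Block Model (**MSBM**) all edges are independent and there are no loops. In layer $t$, two nodes are joined with probability $p_{\rm in}^{(t)}$ if they share a class and $p_{\rm out}^{(t)}$ otherwise. We use the parameters
$$d_t=\frac nk\big(p_{\rm in}^{(t)}+(k-1)p_{\rm out}^{(t)}\big)>0,\qquad \rho_t=\frac{p_{\rm in}^{(t)}-p_{\rm out}^{(t)}}{p_{\rm in}^{(t)}+(k-1)p_{\rm out}^{(t)}}.$$
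We keep $k,p,\varepsilon,\lambda$ fixed, while $T,\eta,d_t,\rho_t$ may depend on $n$. We write "whp" for "with probability tending to one as $n\to\infty$".

In [1], $W_t$ is replaced by the block matrix $\mathcal W_t$ with entries $p_{\rm in}^{(t)}$ and $p_{\rm out}^{(t)}$. For these deterministic layers $v_t=0$ and $\gamma_t=h(\rho_t)$. Theorem 1 then gives zero test error if and only if
$$\sum_th(\rho_t)>0,\quad\text{that is,}\quad m_p(1+\varepsilon-\rho_1,\dots,1+\varepsilon-\rho_T)<1+\varepsilon. \tag{1}$$
This is Theorem 1 of [1]. We now turn to sampled layers, first of arbitrary density (Section 4.1) and then of bounded mean degree (Section 4.2).

### 4.1 Layers of Arbitrary Density

Take a Galton–Watson tree with root $o$ and Poisson$(d)$ offspring. Let $N$ be its normalized adjacency operator, a self-adjoint contraction on $\ell^2$, and let $H=h(N)$. Writing $|v|$ for the depth of $v$, define
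$$\Phi_p(d,\rho)=\mathbb E\sum_{v\ne o}H_{ov}\,\rho^{|v|}.$$
The next theorem shows that $\Phi_p(d_t,\rho_t)$ must replace $h(\rho_t)$ in (1). Put
$$B=\sum_t\min(d_t,1),\qquad\Gamma=\frac1B\sum_t\Phi_p(d_t,\rho_t),\qquad\Delta=\frac{B^2}{\sum_t\min(d_t,1/d_t)}.$$

**Theorem 2.** *Consider the MSBM with any number of layers and any edge probabilities.*

- *(a) If $\liminf\Gamma>0$, then $\mathbb E\,\mathrm{err}=O\big(1/(\eta(1-\eta)\Delta)\big)$. If $\limsup\Gamma<0$, the same bound holds for $1-\mathbb E\,\mathrm{err}$.*
- *(b) Suppose that $T/\log n\to\infty$ and that $\eta$ and $B/T$ are bounded away from zero. Then whp $\mathrm{err}=0$ if $\liminf\Gamma>0$, and whp $\mathrm{err}=1$ if $\limsup\Gamma<0$.*

If the degrees are within a constant factor of each other, then $\Delta$ has the order of $\sum_td_t$. For constant $\eta$, part (a) then only needs the total degree to diverge. This cannot be weakened, since otherwise a positive fraction of the nodes is isolated in every layer.

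The following corollary describes $\Phi_p$ and its limit cases. Let $h_\pm=(h(1)\pm h(-1))/2$.

**Corollary 1.**

- *Uniformly in $\rho$, we have $\Phi_p(d,\rho)=h(\rho)+O(d^{-1/2})$ as $d\to\infty$, and $\Phi_p(d,\rho)=h_-d\rho+O(d^2)$ as $d\to0$.*
- *For $p<1$, we have $\Phi_p(d,\rho)=\sum_{m\ge1}A_m\rho^m$ with all $A_m=A_m(p,d)>0$.*
- *For fixed $d$ and $|\rho|<1$, the ratio $\Phi_p(d,\rho)/h_p(1)$ has a limit $\Psi(d,\rho)$ as $p\to-\infty$. As $d\to\infty$, this limit satisfies $\Psi(d,\rho)=\frac12de^{-2d}\big(\rho+O(de^{-d})\big)$.*

Thus (1) is the infinite-degree limit of our condition. At finite degree it is not necessary. For example, let $p=1$ and let the layers alternate between the parameters $(2d,\rho)$ and $(d,-3\rho/2)$, with $\rho>0$ small. Then (1) fails, but for small $d$ Theorem 2(b) gives zero test error.

Condition (1) is not sufficient either. In expectation, decreasing $p$ preserves zero test error, and one assortative layer is enough as $p\to-\infty$ [1, Corollaries 1 and 2]. Both conclusions fail on sampled layers of fixed degree, however large.

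**Corollary 2.** *Let $\rho_t$ cycle through values $\varrho_1,\dots,\varrho_q\in(-\frac1{k-1},1)$ with negative sum, at least one of which is positive. Let $d_t=d$ be fixed, let $T/\log n\to\infty$, and let $\liminf\eta>0$. There are $p_0$ and $d_0$ such that, for every $d\ge d_0$ and some $p_1(d)<p_0$:*

- *on the expected graph, every $p\le p_0$ gives zero test error for large $n$;*
- *on the sampled graph, $p=p_0$ gives zero test error whp;*
- *on the sampled graph, each fixed $p\le p_1(d)$ misclassifies every unlabeled node whp.*

The proof shows the cause. Very negative powers put almost all weight on the eigenvalue $1$ of $N_t$, and at large $d$ the class information in that eigenspace comes mostly from isolated edges.

### 4.2 Layers of Bounded Mean Degree

We now determine the number of layers needed for zero test error. Assume that:

- the pairs $(d_t,\rho_t)$ lie in a fixed compact subset of $(0,\infty)\times[-\frac1{k-1},1)$;
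- their empirical distribution converges weakly to a law $\pi$;
- the labeled fraction converges to a limit in $(0,1)$, again denoted by $\eta$.

Mark the tree as follows. The root has class $1$. Each child independently copies the class of its parent with probability $(1+(k-1)\rho)/k$, and takes each other class with probability $(1-\rho)/k$. Each node other than the root is independently labeled with probability $\eta$.

Let $\chi_v$ equal $1$ on class $1$, $-1$ on class $2$, and $0$ otherwise. Let $y_v=\chi_v$ on labeled nodes and $y_v=0$ elsewhere. Define
$$X=\Big(H_{oo},\ \sum_{v\ne o}H_{ov}\chi_v,\ \sum_{v\ne o}H_{ov}y_v\Big),\qquad\Lambda(\theta)=\int\log\mathbb E_{d,\rho}\,e^{\langle\theta,X\rangle}\,\mathrm d\pi, \tag{2}$$
and let $\Lambda^*(x)=\sup_{\theta\in\mathbb R^3}\{\langle\theta,x\rangle-\Lambda(\theta)\}$.

Put $\nu=\int\mathbb EH_{oo}\,\mathrm d\pi$ and $\mu=\nu+\int\Phi_p\,\mathrm d\pi$. Write $g[s,u]=(g(s)-g(u))/(s-u)$, with $g[s,s]=g'(s)$, and set
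$$M(s,a,b)=\eta a\,g[s,\mu]+(b-\eta a)\,g[s,\nu], \tag{3}$$
$$\mathcal I=\inf\{\Lambda^*(x):x\in J\times\mathbb R^2,\ M(x)\le0\}.$$

**Theorem 3.** *The constant $\mathcal I$ is finite, and it is positive if and only if $\int\Phi_p\,\mathrm d\pi>0$. Let $T/\log n\to\tau\in(0,\infty)$, and let $Z$ be the number of misclassified unlabeled nodes.*

- *If $\tau\mathcal I>1$, then $Z=0$ whp.*
- *If $\tau\mathcal I<1$, then $\log Z/\log n\to1-\tau\mathcal I$ in probability. In particular, the test error is nonzero whp.*

The theorem applies even if no layer has a giant component. As an example, suppose that $\pi$ is invariant under $\rho\mapsto-\rho$ and is not concentrated on $\rho=0$. By Corollary 1, every $p<1$ reaches zero test error with $O(\log n)$ layers. The arithmetic mean has $\mathcal I=0$, because $\Phi_1$ is linear in $\rho$.

Theorem 3 gives the exact threshold of this classifier, and we do not claim that it equals the information-theoretic threshold. With $o(\log n)$ sampled layers we prove only the error bound of Theorem 2(a).

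# Appendices

Appendix A collects auxiliary results, including the entrywise expansion of the classifier (Lemma 5). Appendices B to F prove the statements of the paper in their order of appearance. Constants $C$ may depend on $k,p,\varepsilon,\lambda$ and on the constants in the hypotheses.

## A Auxiliary Results

We use three orthogonal subspaces, as in [1]. The space $V_0$ consists of the constant vectors, $V_1$ of the class-constant vectors with sum zero, and $V_2$ of the vectors with sum zero on each class.

For a class-symmetric layer, $\mathbb EH_t$ has one value on the diagonal, one within classes and one between classes. It therefore acts as a scalar on each of these spaces, and its eigenvalues on $V_1$ and $V_2$ differ by $\gamma_t$. The matrix $\mathcal W_t/d_t$ has eigenvalues $1,\rho_t,0$ on $V_0,V_1,V_2$.

Let $\bar S=\mathbb ES$, and let $\mu_n,\nu_n\in J$ be its eigenvalues on $V_1,V_2$. For independent layers and any deterministic vector $u$,
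$$\mu_n-\nu_n=\frac1T\sum_t\gamma_t,\qquad\mathbb E\|(S-\bar S)u\|^2\le\frac{\sum_tv_t}{T^2}\|u\|^2. \tag{4}$$

By symmetry it is enough to compare classes $1$ and $2$ on the set $\mathcal U$ of unlabeled nodes of $\mathcal C_1$. Put $\chi=\mathbf 1_{\mathcal C_1}-\mathbf 1_{\mathcal C_2}$ and $y=Y^{(1)}-Y^{(2)}$, so that $\chi\in V_1$ and $y-\eta\chi\in V_2$. For $i\in\mathcal U$, let $X_{t,i}$ be the vector $X$ of (2) computed in layer $t$ with root $i$. Set $X_i=\frac1T\sum_tX_{t,i}$. We drop the index $t$ when discussing a single layer.

**Lemma 1.** *Let $A,A'$ be symmetric matrices with spectra in an interval on which $\phi$ is $K$-Lipschitz. If $A'u=\sigma u$, then $\|(\phi(A)-\phi(A'))u\|\le K\|(A-A')u\|$.*

*Proof.* Expanding $u$ in eigenvectors of $A$ gives $\|(\phi(A)-\phi(\sigma))u\|\le K\|(A-\sigma)u\|$. ∎

Since $\varepsilon>0$, we have $h(x)=\sum_{m\ge1}c_mx^m$ with $\sum_m|c_m|<\infty$. The next lemma controls the row sums $\ell_t(i)=\sum_j|H_t(i,j)|$.

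**Lemma 2.** *In any locally finite simple graph, $(N^m\mathbf 1)_i\le\sqrt{\deg_i}$ for $m\ge1$, and hence $\ell(i)\le C\sqrt{\deg_i}$. In the MSBM, $\mathbb Ee^{\theta\ell_t(i)}\le C_\theta$ for each $\theta>0$, uniformly in $n$ and in the edge probabilities.*

*Proof.* Discard the isolated nodes and let $P=D^{-1}W$. Then $N^m\mathbf 1=D^{1/2}P^mD^{-1/2}\mathbf 1$, which gives the first claim.

Let $q\ge2$ be an integer and put $j=q-1$. The matrix $P$ is stochastic and is a contraction for the degree-weighted inner product. Jensen's inequality and Cauchy–Schwarz therefore give
$$\sum_i(N^m\mathbf 1)_i^q\le\sum_i\deg_i^{q/2}\big(P^m\deg^{-q/2}\big)_i\le\Big(\sum_i\deg_i^{j}\Big)^{1/2}\Big(\sum_i\deg_i^{-j}\Big)^{1/2}.$$
Let $\bar d=\mathbb E\deg_i$. From $\mathbb Ee^{\deg_i}\le e^{2\bar d}$ we get $\mathbb E\deg_i^j\le(2\bar d+j)^j$. From $\mathbb P(\deg_i\le\bar d/2)\le e^{-\bar d/8}\le(8j/\bar d)^j$ we get
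$$\mathbb E[\deg_i^{-j};\deg_i>0]\le\min(1,10j/\bar d)^j.$$
The product of these two bounds is at most $(21j)^j$. All nodes have the same law, so $\|(N^m\mathbf 1)_i\|_{L^q}\le\sqrt{21q}$. Hence $\|\ell(i)\|_{L^q}\le C\sqrt q$ for all $q$, which implies the second claim. ∎

**Lemma 3.** *Let $\psi(\theta)=\mathbb E_{d,\rho}e^{\langle\theta,X\rangle}$. For fixed $\theta$ and distinct $i,j\in\mathcal U$, a layer with parameters $(d,\rho)$ satisfies*
$$\mathbb EX_{t,i}=\mathbb EX+o(1),\quad\mathbb Ee^{\langle\theta,X_{t,i}\rangle}=\psi(\theta)+o(1),\quad\mathbb Ee^{\langle\theta,X_{t,i}+X_{t,j}\rangle}=\psi(\theta)^2+o(1).$$
*The errors are uniform for $d$ in compact subsets of $(0,\infty)$, and $\mathbb EX$ and $\psi(\theta)$ are continuous in $(d,\rho,\eta)$. Moreover, $\mathbb EX=(\mathbb EH_{oo},\Phi_p,\eta\Phi_p)$.*

*Proof.* By compactness we may assume that $(d,\rho,\eta)$ converges. For each fixed depth, the marked neighborhoods of $i$ and $j$ converge jointly in total variation to two independent marked trees. This is the standard exploration coupling (see [13] for two classes). The numbers of new neighbors of each of the $2k$ types are binomial with the stated Poisson limits, and an extra edge among the discovered nodes has vanishing probability.

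If $h$ is truncated at degree $m$, then $X_{t,i}$ depends only on the neighborhood of depth $m+1$. By Lemma 2 the truncation error is at most $C\sqrt{\deg_i}\sum_{l>m}|c_l|$, both in the graph and in the tree. This proves joint convergence in law, as well as continuity of the limit law. Lemma 2 also gives uniform integrability. The last identity follows from $\mathbb E[\chi_v\mid\text{unmarked tree}]=\rho^{|v|}$. ∎

The next lemma evaluates the quantities of Theorem 1 at all densities.

**Lemma 4.** *An MSBM layer satisfies*
$$v\le C\min(d,1/d),\qquad|\gamma-h(\rho)|\le Cd^{-1/2},\qquad|\gamma-h_-d\rho|\le C(d^2+d/n).$$
*Moreover, $|\Phi_p-h(\rho)|\le Cd^{-1/2}$ and $|\Phi_p-h_-d\rho|\le Cd^2$. Finally, $\gamma=\Phi_p(d,\rho)+o(\min(d,1))$ uniformly over all edge probabilities.*

*Proof.* Let $\alpha$ be the within-class off-diagonal entry of $\mathbb EH$. By Lemma 2, $|\alpha|\le C\min(d,1)/n$. If $\nu'$ is the eigenvalue of $\mathbb EH$ on $V_2$, direct summation gives
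$$\mathbb EX_{t,i}=(\nu'+\alpha,\ \gamma-\alpha,\ \eta\gamma). \tag{5}$$

*Bounds for small $d$.* The columns of $H$ vanish at isolated nodes. Hence $\mathbb E\|Hu\|^2\le Cd\|u\|^2$, and so $v\le Cd$.

The second coordinate of $X_{t,i}$ equals $h_-\sum_{j\sim i}\chi_j$ unless the component of $i$ has at least three nodes. In that case the two differ by at most $C\deg_i$. Also in that case, $\deg_i$ is at most $\deg_i(\deg_i-1)$ plus the number of two-edge paths starting at $i$. The expected difference is therefore $O(d^2)$. Since $\mathbb E\sum_{j\sim i}\chi_j=d\rho-p_{\rm in}$, the third bound follows from (5).

*Bounds for large $d$.* We may assume $d\ge3$. By Cauchy–Schwarz,
$$\|(N-W/d)u\|^2\le\sum_{i,j}W_{ij}\,u_j^2\Big(\deg_j^{-1/2}-\frac{\sqrt{\deg_i}}d\Big)^2 .$$
Given $W_{ij}=1$, each of the two degrees has the form $K=1+K'$, where $K'$ is a sum of independent Bernoulli variables with $\mathbb EK'\in[d-2,d]$. We have $\mathbb EK^{-1}=\int_0^1\mathbb Es^{K'}ds\le1/(d-2)$. Consequently
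$$\mathbb E(K^{-1/2}-d^{-1/2})^2\le\frac{\mathbb E[(K-d)^2/K]}{d^2}\le\frac7{d^2},\qquad\mathbb E\Big(d^{-1/2}-\frac{\sqrt K}d\Big)^2\le\frac{\mathbb E(K-d)^2}{d^3}\le\frac2{d^2}.$$
Together with $\mathbb E\|(W-\mathcal W)u\|^2\le(d+1)\|u\|^2$, this yields $\mathbb E\|(N-\mathcal W/d)u\|^2\le C\|u\|^2/d$. Applying Lemma 1 on each of $V_0,V_1,V_2$ gives
$$\mathbb E\|(H-h(\mathcal W/d))u\|^2\le C\|u\|^2/d.$$
Thus $v\le C/d$ and $\|\mathbb EH-h(\mathcal W/d)\|\le Cd^{-1/2}$. Comparing the eigenvalues on $V_1$ and $V_2$ proves the second bound.

*Passage to the limit.* By (5) and Lemma 3, $\gamma-\Phi_p\to0$ uniformly for $d\in[1/L,L]$, for each $L>1$. Letting $n\to\infty$ at fixed $(d,\rho)$ gives the two bounds on $\Phi_p$. For $d\notin[1/L,L]$, the bounds already proved give $|\gamma-\Phi_p|\le C(L^{-1/2}+1/n)\min(d,1)$. Since $L$ is arbitrary, the last claim follows. ∎

The last lemma shows that the decision at a node is governed by the three coordinates of $X_i$. Let $M_n$ be the function (3) with $\mu_n,\nu_n$ and the actual labeled fraction in place of their limits.

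**Lemma 5.** *Consider the MSBM with arbitrary edge probabilities and $T\ge c\log n$, for a constant $c>0$. Then $\max_{i\in\mathcal U}\|X_i\|\le C$ whp, and*
$$\max_{i\in\mathcal U}\big|f_i^{(1)}-f_i^{(2)}-M_n(X_i)\big|\to0\quad\text{in probability}.$$

*Proof.* Let $\mathcal Z$ be the boundary of a fixed closed rectangle that contains $J$ in its interior and on which $g$ is holomorphic. For $z\in\mathcal Z$ put
$$x=(z-S)^{-1}y,\qquad\bar x=(z-\bar S)^{-1}y=\frac{\eta\chi}{z-\mu_n}+\frac{y-\eta\chi}{z-\nu_n}.$$
The resolvent norms, $\|\bar x\|_\infty$ and $|z-S_{ii}|^{-1}$ are all at most $C$. Let $S_i^\circ$ be row $i$ of $S$ with its diagonal entry set to zero. Then
$$(z-S_{ii})x_i=y_i+S_i^\circ\bar x+R_i,\qquad R_i=S_i^\circ(x-\bar x). \tag{6}$$

Fix $\delta>0$ and a set $\mathcal Z_n$ of $n$ equally spaced points of $\mathcal Z$. We will show that whp
$$|R_i|\le C\delta(1+\|x\|_\infty)\quad\text{for all nodes }i\text{ and all }z\in\mathcal Z_n, \tag{7}$$
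with $C$ independent of $\delta$. Put $\theta=(1+3/c)/\delta$.

**Step 1: typical events.** For each $i$ and large $n$, with probability at least $1-2n^{-2}$,
$$\frac1T\sum_t\ell_t(i)\le C\qquad\text{and}\qquad\|S_i^\circ\|_2\le\delta. \tag{8}$$
The first bound follows from Chernoff's inequality and Lemma 2. It also gives the claimed bound on $\|X_i\|$.

For the second, let $u_t$ be row $i$ of $H_t$ with its diagonal entry set to zero, and let $\xi_t=|\langle T^{-1}\sum_{s<t}u_s,u_t\rangle|\le C$. Then
$$\|S_i^\circ\|_2^2\le\frac CT+\frac2T\sum_t\xi_t.$$
By symmetry and Lemma 2, $\mathbb E|u_t(j)|\le C/n$ for every $j$. The vector $T^{-1}\sum_{s<t}u_s$ has $\ell^1$ norm at most $C\sqrt n$. So, given the earlier layers, $\xi_t$ has mean at most $Cn^{-1/2}$. Its conditional moment generating function at any fixed $\theta'$ is therefore $1+o(1)$, uniformly in $t$. It follows that
$$\mathbb P\Big(\frac1T\sum_t\xi_t>\frac{\delta^2}4\Big)\le e^{-T(\theta'\delta^2/4-1)},$$
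which is at most $n^{-2}$ for large $\theta'$. This proves (8).

Next, $x-\bar x=(z-S)^{-1}(S-\bar S)\bar x$, and $\bar x$ is a combination of $\chi$ and $y$ with bounded coefficients. By (4), Lemma 2 and Markov's inequality, whp
$$\sup_{z\in\mathcal Z}\|x-\bar x\|_2\le\frac{\sqrt n}{(\log n)^{1/4}},\qquad\frac1{nT}\sum_{t,j}e^{(2\theta+2)\ell_t(j)}\le\log\log n. \tag{9}$$

**Step 2: resampling one node.** Fix $i$. Choose $U_1,\dots,U_T$ uniformly from the class of $i$, independently of each other and of the graph. Let $P_t$ be the permutation matrix exchanging $i$ and $U_t$, and put $\tilde H_t=P_tH_tP_t$. Define $\tilde S,\tilde x,\tilde\ell_t$ from these matrices.

Given $(U_t)$, the family $(\tilde H_t)$ has the law of $(H_t)$. It is therefore independent of $(U_t)$, and (8) holds for it with the same probability.

For any vector $u$,
$$(\tilde H_t-H_t)u=P_tH_t(P_t-I)u+(P_t-I)H_tu.$$
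Since $\ell_t(U_t)=\tilde\ell_t(i)$, this vector has Euclidean norm at most $C(1+\ell_t(i)+\tilde\ell_t(i))\|u\|_\infty$. If (8) holds for both families, we obtain $\|(\tilde S-S)u\|_2\le C\|u\|_\infty$. The two forms of the resolvent identity then give
$$\|x-\tilde x\|_2\le C\min(\|x\|_\infty,\|\tilde x\|_\infty). \tag{10}$$
In particular,
$$\|\tilde x\|_\infty\le C\|x\|_\infty,\qquad|S_i^\circ(x-\tilde x)|\le C\delta\|x\|_\infty. \tag{11}$$

**Step 3: the decoupled term.** Fix also $z\in\mathcal Z_n$, and let $Q=1+\|\tilde x\|_\infty+\|\bar x\|_\infty$. Define $\omega\in[0,1]^n$ by $\omega_i=1$ and $\omega_j=|\tilde x_j-\bar x_j|/Q$ for $j\ne i$.

Row $i$ of $H_t$ is row $U_t$ of $\tilde H_t$ with the entries $i$ and $U_t$ exchanged. Since $\omega_{U_t}\le\omega_i$,
$$|S_i^\circ(\tilde x-\bar x)|\le\frac QT\sum_t\zeta_t,\qquad\zeta_t=\sum_j|\tilde H_t(U_t,j)|\,\omega_j\le\tilde\ell_t(U_t). \tag{12}$$

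Let $\mathcal A$ be the event that $\|\omega\|_2\le2\sqrt n(\log n)^{-1/4}$ and that the second bound of (9) holds for $\tilde\ell$. This event depends only on $(\tilde H_t)$. For large $n$ it is implied by (9) and (10), because $\tilde\ell_t$ is a rearrangement of $\ell_t$.

Condition on $(\tilde H_t)$ in $\mathcal A$, and write $\mathbb E'$ for the expectation over $(U_t)$. The $\zeta_t$ are now independent. The symmetry of $\tilde H_t$ and Cauchy–Schwarz give
$$\frac1T\sum_t\mathbb E'\zeta_t\le\frac k{nT}\sum_{t,j}\tilde\ell_t(j)\,\omega_j\le\frac{2k\sqrt{\log\log n}}{(\log n)^{1/4}}.$$
Using $e^{\theta\zeta}-1\le\theta\sqrt\zeta\,e^{(\theta+1)\zeta}$ and Cauchy–Schwarz again,
$$\frac1T\sum_t\mathbb E'(e^{\theta\zeta_t}-1)\le\theta\Big(\frac1T\sum_t\mathbb E'\zeta_t\Big)^{1/2}(k\log\log n)^{1/2}\le1$$
for large $n$. Hence
$$\mathbb P\Big(\mathcal A\text{ and }\frac1T\sum_t\zeta_t>\delta\Big)\le e^{-T(\theta\delta-1)}\le n^{-3}.$$
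We take a union bound over $i$ in (8), for both families, and over $(i,z)$ in the last display. The event (9) does not depend on $i$ or $z$. Now (11) and (12) prove (7).

**Step 4: conclusion.** By (6), (7) and (8), $\|x\|_\infty\le C+C\delta\|x\|_\infty$ on $\mathcal Z_n$. For small $\delta$ it follows that $\|x\|_\infty\le C$ and $|R_i|\le C\delta$ there. Since $R_i$ is $C\sqrt n$-Lipschitz along $\mathcal Z$, the bound on $R_i$ extends to all of $\mathcal Z$.

For $i\in\mathcal U$ with $X_i=(s,a,b)$, equation (6) now reads
$$x_i=\frac{\eta a}{(z-s)(z-\mu_n)}+\frac{b-\eta a}{(z-s)(z-\nu_n)}+O(\delta).$$
Multiply by $g(z)$ and apply Cauchy's integral formula on $\mathcal Z$. This gives $(g(S)y)_i=M_n(X_i)+O(\delta)$, uniformly in $i$. As $\delta$ is arbitrary, the lemma follows. ∎

## B Proof of Theorem 1

Let $\bar f^{(r)}=g(\bar S)Y^{(r)}$. Split $Y^{(r)}$ along $V_0,V_1,V_2$, and apply Lemma 1 and (4) to each part. Since $\sum_r\|Y^{(r)}\|^2=\eta n$,
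$$\mathbb E\sum_r\|f^{(r)}-\bar f^{(r)}\|^2\le3(\max_Jg')^2\,\eta n\,\frac{\sum_tv_t}{T^2}. \tag{13}$$

For $i\in\mathcal U$, the decomposition $y=\eta\chi+(y-\eta\chi)$ gives
$$\bar f_i^{(1)}-\bar f_i^{(2)}=\eta\big(g(\mu_n)-g(\nu_n)\big)=:G.$$
The same margin $G$ occurs at every unlabeled node and against every competing class. It has the sign of $\sum_t\gamma_t$, which proves the statement for $v_t=0$. Moreover, $|G|\ge\eta\min_Jg'\cdot|\sum_t\gamma_t|/T$.

If $G>0$, each misclassified node contributes at least $G^2/2$ to the sum in (13). If $G<0$, each correctly classified node does. Dividing (13) by $(1-\eta)nG^2/2$ proves both bounds. ∎

## C Proof of Theorem 2

Lemma 4 gives $\sum_t\gamma_t=B(\Gamma+o(1))$ and $\sum_tv_t\le CB^2/\Delta$. Part (a) now follows from Theorem 1.

For (b), the coordinates of $X_{t,i}$ are bounded in absolute value by $\ell_t(i)$. By Lemma 2 and Bernstein's inequality, $\mathbb P(\|X_i-\mathbb EX_i\|>\delta)\le6e^{-c_\delta T}$ for some $c_\delta>0$. Since $T/\log n\to\infty$, a union bound and (5) give
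$$\max_{i\in\mathcal U}\big\|X_i-\big(\nu_n,\ \mu_n-\nu_n,\ \eta(\mu_n-\nu_n)\big)\big\|\to0\quad\text{in probability}.$$
The functions $M_n$ are uniformly Lipschitz on bounded subsets of $J\times\mathbb R^2$. By Lemma 5, all margins $f_i^{(1)}-f_i^{(2)}$ with $i\in\mathcal U$ are therefore whp within $o(1)$ of $\eta(g(\mu_n)-g(\nu_n))$.

Since $\mu_n-\nu_n=(B/T)(\Gamma+o(1))$, this number has the sign of $\Gamma$ and is bounded away from zero. The same argument applies to each ordered pair of classes. ∎

## D Proof of Corollary 1

The first statement is part of Lemma 4. For $p<1$ all coefficients $c_m$ are positive. Hence $H_{ov}>0$ for every $v\ne o$, and $A_m=\mathbb E\sum_{|v|=m}H_{ov}>0$.

As $p\to-\infty$, the function $h_p/h_p(1)$ is bounded by one in absolute value on $[-1,1]$ and tends pointwise to the indicator of $\{1\}$. Thus $H/h_p(1)$ converges strongly to the orthogonal projection $\Pi$ onto $\ker(I-N)$.

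On a tree with at least one edge,
$$\langle u,(I-N)u\rangle=\sum_{\{v,w\}\text{ edge}}\Big(\frac{u_v}{\sqrt{\deg_v}}-\frac{u_w}{\sqrt{\deg_w}}\Big)^2.$$
So $\Pi=0$ if the tree is infinite, and $\Pi_{ov}=\sqrt{\deg_o\deg_v}/\sum_w\deg_w$ if it is finite. Each generation is finite, and by Lemma 2 generation $m$ contributes at most $|\rho|^m\sqrt{\deg_o}$ after division by $h_p(1)$. Dominated convergence gives
$$\Psi(d,\rho)=\mathbb E\sum_{v\ne o}\Pi_{ov}\,\rho^{|v|}.$$

The tree is a single edge with probability $de^{-2d}$, and then the sum equals $\rho/2$. It has $j\ge3$ nodes with probability $e^{-dj}(dj)^{j-1}/j!\le(de^{1-d})^j/(dj)$, and then the sum is at most $\sqrt j$ in absolute value. These larger trees contribute $O(d^2e^{-3d})$ in total. ∎

## E Proof of Corollary 2

As $p\to-\infty$, the mean $m_p$ tends to the minimum. Since some $\varrho_j$ is positive, there is $p_0$ with $\sum_jh_{p_0}(\varrho_j)>0$. The first statement follows from (1) and the monotonicity of $m_p$ in $p$.

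By Corollary 1, for all large $d$ we have both $\sum_j\Phi_{p_0}(d,\varrho_j)>0$ and $\sum_j\Psi(d,\varrho_j)<0$. The second inequality implies $\sum_j\Phi_p(d,\varrho_j)<0$ for all sufficiently negative $p$. Theorem 2(b) gives the other two statements. ∎

## F Proof of Theorem 3

We use the Gärtner–Ellis theorem [14, Theorem 2.3.6] in the following form. Suppose random vectors $\Xi_n$ satisfy $T^{-1}\log\mathbb Ee^{T\langle\theta,\Xi_n\rangle}\to\Lambda(\theta)$ for all $\theta$, where $T\to\infty$ and $\Lambda$ is finite and differentiable. Then $\Lambda^*$ has compact level sets, and for closed $F$ and open $O$,
$$\limsup\frac1T\log\mathbb P(\Xi_n\in F)\le-\inf_F\Lambda^*,\qquad\liminf\frac1T\log\mathbb P(\Xi_n\in O)\ge-\inf_O\Lambda^*.$$

By Lemmas 2 and 3, this applies to $X_i$ with the function $\Lambda$ of (2). By (5) and Lemma 3, $\mu_n\to\mu$ and $\nu_n\to\nu$. Hence $\mu,\nu\in J$, and Lemma 5 holds with $M$ in place of $M_n$.

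**Step 1: the constant $\mathcal I$.** The function $\Lambda^*$ vanishes only at $\nabla\Lambda(0)=(\nu,\mu-\nu,\eta(\mu-\nu))$. At this point $M=\eta(g(\mu)-g(\nu))$. So $\mathcal I>0$ if and only if $\mu>\nu$.

If the root is isolated, then $X=0$. If the tree is a single edge to a labeled node of class $2$, then $X=w:=(h_+,-h_-,-h_-)$. Both probabilities are bounded below on the parameter set, so $\Lambda(\theta)\ge\max(0,\langle\theta,w\rangle)-C$. Since $h_->0$ and the divided differences of $g$ are positive,
$$\Lambda^*(\beta w)\le C\quad\text{and}\quad M(\beta w)<0\qquad\text{for }0<\beta\le1. \tag{14}$$
In particular $\mathcal I<\infty$.

We next show that
$$\mathcal I=\inf\{\Lambda^*(x):x\in J\times\mathbb R^2,\ M(x)<0\}. \tag{15}$$
Let $x=(s,a,b)$ attain the infimum defining $\mathcal I$. Trees are bipartite, so $H_{oo}$ is the integral of $(h(u)+h(-u))/2$ against the spectral measure of $N$ at $o$.

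If $p\ne1$, then $h$ is strictly convex or strictly concave. Thus $H_{oo}/h_+\in[0,1]$, with value zero only when the root is isolated. Since $\Lambda^*(x)<\infty$, it follows that $s=\beta h_+$ for some $\beta\in[0,1]$. If $p=1$, then $s=h_+=0$, and we take $\beta=1$.

- Suppose $\beta>0$, and put $x_u=(1-u)x+u\beta w$. The first coordinate does not change, and $M$ is linear in the other two. So $M(x_u)<0$ for $0<u\le1$.
- Suppose $\beta=0$. Letting $\theta_1h_+\to-\infty$ makes $\Lambda(\theta)$ tend to $\int\log\mathbb P(o\text{ isolated})\,\mathrm d\pi\le0$. Hence $\Lambda^*(x)\ge\theta_2a+\theta_3b$ for all $\theta_2,\theta_3$, which forces $x=0$. Put $x_u=uw$, so that again $M(x_u)<0$.

In both cases convexity and (14) give $\limsup_{u\downarrow0}\Lambda^*(x_u)\le\mathcal I$. This proves (15).

**Step 2: upper bound.** For $\delta>0$ let $F_\delta=\{x\in J\times\mathbb R^2:M(x)\le\delta\}$ and $\mathcal I_\delta=\inf_{F_\delta}\Lambda^*$. Compactness of the level sets gives $\mathcal I_\delta\to\mathcal I$ as $\delta\downarrow0$.

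By Lemma 5, whp every $i\in\mathcal U$ with $f_i^{(1)}\le f_i^{(2)}$ has $X_i\in F_\delta$. The expected number of $i\in\mathcal U$ with $X_i\in F_\delta$ is at most $n^{1-\tau\mathcal I_\delta+o(1)}$. Sum over the $k(k-1)$ ordered pairs of classes and apply Markov's inequality. For every $\delta'>0$ we obtain $Z\le n^{1-\tau\mathcal I+\delta'}$ whp. If $\tau\mathcal I>1$, this gives $Z=0$ whp.

**Step 3: lower bound.** Let $\tau\mathcal I<1$, and take $\delta>0$ with $\tau(\mathcal I+2\delta)<1$. By (15) there is an open ball $O$ with $\inf_O\Lambda^*\le\mathcal I+\delta$ such that $M$ is bounded above by a negative constant on $O\cap(J\times\mathbb R^2)$. Let $Z'=\#\{i\in\mathcal U:X_i\in O\}$. By Lemma 5, $Z\ge Z'$ whp.

Put $n'=|\mathcal U|$, which has order $n$. Let $\mathcal F$ be generated by the $T$ multisets $\{X_{t,i}:i\in\mathcal U\}$. Permutations of $\mathcal U$ preserve $\chi$, $y$ and the law of each layer. Given $\mathcal F$, the sequences $(X_{t,i})_{i\in\mathcal U}$ are therefore independent uniform orderings of these multisets.

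Let $q=\mathbb P(X_i\in O\mid\mathcal F)$. Comparing sampling with and without replacement in each layer gives, for $i\ne j$,
$$\mathbb P(X_i\in O,\ X_j\in O\mid\mathcal F)\le\Big(\frac{n'}{n'-1}\Big)^Tq^2=(1+o(1))q^2.$$
Hence
$$\mathbb E[Z'\mid\mathcal F]=n'q,\qquad\operatorname{Var}(Z'\mid\mathcal F)\le n'q+o(1)(n'q)^2. \tag{16}$$

It remains to bound $q$ from below. The conditional moment generating function of $X_{t,i}$ is
$$\hat\psi_t(\theta)=\frac1{n'}\sum_{j\in\mathcal U}e^{\langle\theta,X_{t,j}\rangle}.$$
Let $\psi_t$ be the function $\psi$ of Lemma 3 for the parameters $(d_t,\rho_t)$. By that lemma, $\hat\psi_t(\theta)-\psi_t(\theta)\to0$ in $L^2$, uniformly in $t$. Jensen's inequality gives $1/\hat\psi_t(\theta)\le\hat\psi_t(-\theta)$, which is bounded in $L^2$, and likewise $1/\psi_t(\theta)\le C$. Using $|\log u-\log v|\le|u-v|(1/u+1/v)$, we conclude that
$$\frac1T\sum_t\log\hat\psi_t(\theta)\to\Lambda(\theta)\quad\text{in }L^1.$$

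Realize the models for all $n$ on one probability space. Every subsequence has a further subsequence along which this convergence holds almost surely for all rational $\theta$, and hence for all $\theta$ by convexity. Along it, the Gärtner–Ellis lower bound applies to the conditional laws of $X_i$. It follows that $q\ge e^{-T(\mathcal I+2\delta)}$ whp.

Thus whp $n'q\ge n^{1-\tau(\mathcal I+2\delta)-o(1)}\to\infty$. Chebyshev's inequality and (16) give $Z\ge Z'\ge n'q/2$ whp. Since $\delta$ is arbitrary, this matches the upper bound of Step 2. ∎
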